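# On the smoothness needed for causal prescribed-time control of linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controllable linear time-varying plant can be steered to the origin at a prescribed time if the future of its coefficients is known. This paper studies how smooth the coefficients must be when it is not. First, let the plant be a sufficiently small $C^\alpha$ perturbation of a known controllable pair with controllability index $\nu$. If the longest Brunovský chain is unique, causal prescribed-time control is possible if and only if $\alpha>\nu-2$. Otherwise it is possible if and only if $\alpha\ge\nu-1$. When the condition fails, the best exponential rate under perturbations of small size $\delta$ has order $\delta^{-1/(\nu-1-\alpha)}$, even if the controller is told the present and past coefficients. Second, the nominal pair and the smallness assumption are removed. Consider $n$-state plants with known bounds on the $C^{k+\beta}$ norm and on the controllability Gramian, whose first $k+1$ Silverman–Meadows blocks have rank at least $n-1$, uniformly. If $\beta>1/2$, one controller steers all of them to the origin. For every $k$ and every $\beta<1/2$, there is such a class with two inputs for which no causal controller with uniformly bounded inputs succeeds. The controllers constructed here measure only exact samples of the state, and their inputs are bounded.

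## 1. Introduction

A prescribed-time controller brings the state to the origin by a deadline that the user selects. The standard designs tolerate unknown time-varying parameters that enter through the input channel or in triangular form (Song et al., 2017; Krishnamurthy et al., 2020; Zhou and Shi, 2021; see the survey of Song et al., 2023). Shakouri (2022) considers such controllers for unknown time-invariant plants, relates the closed loop to its frozen-time systems, and recalls that frozen-time reasoning ordinarily requires slow variation. This suggests a question about the plant itself. If all its frozen-time models are controllable, and its variation has no special structure, how slow must that variation be for prescribed-time control to be possible?

For exponential stabilization, a small rate of variation is enough (Kamen et al., 1989). If the coefficients are known in advance, no smoothness is needed, because the controllability Gramian supplies the input (Kalman, 1960; see also Anderson et al., 2013). The Gramian, however, is an integral over the future. The test of Silverman and Meadows (1967) is local in time, but it uses derivatives of the coefficients. For arbitrarily fast variation, Petersen (1990) relates feedback controllability under norm-bounded uncertainty to a matching condition, and Picchiotti et al. (2026) characterize fixed-time stabilizability of discrete-time switched systems. Other known limits of prescribed-time control concern measurement noise (Aldana-López et al., 2023) and gain size (Abdel Aal et al., 2026). To our knowledge, the amount of smoothness that can replace knowledge of the future has not been determined. As in Xie and Guo (2000), we seek a limit that applies to all causal controllers.

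In this paper, Theorem 1 gives a speed limit for every causal controller. Theorem 2 matches it, and so finds the critical Hölder exponent near every controllable pair, including what happens at the critical value. The exponent is $\nu-1$, except that it drops to $\nu-2$ when the longest Brunovský chain is unique. In particular, a small bound on the perturbation and its first derivative is sufficient exactly when $\nu\le2$. Theorem 3 treats uniformly controllable plants with no nominal model, assuming that impulsive inputs miss at most one direction. There the smoothness that suffices in general is governed by the half-integer $k+1/2$; this borderline value itself is left open. Section 4 gives an example.

Several ingredients are borrowed. Steering by approximate derivatives of impulses is classical, and is used here as a generalized hold (Kabamba, 1987). Alternating estimation and control phases appears in Luo and Miller (2002) and Simard et al. (2019). The second strategy in Lemma 3 adapts pathwise arbitrage on paths of zero quadratic variation (Salopek, 1998; Vovk, 2008). The walk in Theorem 3 is related to the games of Spencer (1977) and Kohn and Serfaty (2006).

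## 2. Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is a coordinate vector, and $B^+$ is the pseudoinverse. The $j$th largest singular value is $\sigma_j(B)$. For a matrix with $n$ rows, $\sigma_n(B)=\min_{\|\varphi\|=1}\|B^T\varphi\|$.

For $\alpha>0$ we always write $\alpha=k+\beta$, with $k\ge0$ an integer and $\beta\in(0,1]$, and put

$$\|f\|_\alpha=\sum_{j=0}^k\sup_t\|f^{(j)}(t)\|+[f^{(k)}]_\beta,\qquad [g]_\beta=\sup_{s\ne t}\frac{\|g(t)-g(s)\|}{|t-s|^\beta}.$$

Thus an integer $\alpha$ means that the derivative of order $\alpha$ is essentially bounded. For measurable $f$, $\|f\|_0$ is the supremum norm. We set $\|(F,G)\|_\alpha=\|F\|_\alpha+\|G\|_\alpha$.

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the fixed data of a statement. They do not depend on the individual plant, the initial state, or the small parameters $\delta$ and $h$.

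### 2.2 Problem Formulation

Consider the plant

$$\dot x=F(t)x+G(t)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\tag{1}$$

where $(F,G)$ is an unknown member of a known class $\mathcal P$. Let $\Phi$ be the transition matrix of $F$.

**Definition 1.** A *causal controller* on $[0,T)$, $T\le\infty$, assigns a locally integrable input to each initial state and each plant in $\mathcal P$. For a given initial state, plants that agree on $[0,t)$ must receive the same input on $[0,t)$. A *sampled controller* reads the state at discrete times. Using only these readings, it selects the next sampling time and the input until that time.

A causal controller may be nonlinear, have memory, and know the present and past coefficients. Every sampled controller is causal.

**Definition 2.** A controller makes $\mathcal P$ *prescribed-time attractive* (PTA) at $\tau$ if $x(t)\to0$ as $t\to\tau^-$ for all plants and initial states. It *settles* $\mathcal P$ by $\tau$ if $\|x(t)\|+\|u(t)\|\le C\|x(0)\|$ and both $x$ and $u$ tend to zero at some time $t^*\le\tau$, after which $u=0$. Sampling times may accumulate at $t^*$.

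Settling implies PTA. We study two classes of plants.

For the first, fix a controllable pair $(F_0,G_0)$ and let $\Gamma_j=[G_0,F_0G_0,\dots,F_0^{j-1}G_0]$. The controllability index $\nu$ is the least $j$ with $\operatorname{rank}\Gamma_j=n$. Put $r=n-\operatorname{rank}\Gamma_{\nu-1}$, where $\operatorname{rank}\Gamma_0=0$. By Brunovský (1970), state feedback and changes of state and input coordinates turn $(F_0,G_0)$ into decoupled integrator chains. The longest have length $\nu$, and there are $r$ of them. On $[0,\infty)$, define

$$\mathcal N(\alpha,\delta)=\{(F,G):\ \|(F-F_0,G-G_0)\|_\alpha\le\delta\}.\tag{2}$$

Given $\tau$, if $\delta$ is small then all frozen-time pairs are controllable and every plant is controllable on $[0,\tau]$. Any obstruction is then due to causality. Let $\lambda^*(\delta)$ be the supremum of all $\lambda$ for which some causal controller keeps $e^{\lambda t}\|x(t)\|/\|x(0)\|$ uniformly bounded over this class.

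**Problem 1.** For which $\alpha$ can $\mathcal N(\alpha,\delta)$ be made PTA at a given $\tau$ once $\delta$ is small? For the remaining $\alpha$, how large is $\lambda^*(\delta)$?

For the second class, let $n\ge2$ and $\alpha=k+\beta>0$. The Silverman–Meadows matrix and the Gramian are

$$B=[B_0,\dots,B_k],\qquad B_0=G,\quad B_{j+1}=FB_j-\dot B_j,$$

$$W(a,b)=\int_a^b\Phi(a,s)G(s)G(s)^T\Phi(a,s)^Tds.$$

For $M,\gamma>0$, let $\mathcal K(\alpha,M,\gamma)$ consist of the plants on $[0,\tau]$ with

$$\|(F,G)\|_\alpha\le M,\qquad W(0,\tau)\ge\gamma I,\qquad \sigma_{n-1}(B(t))\ge\gamma\ \text{ for all }t.\tag{3}$$

**Problem 2.** For which $\alpha$ does (3) always guarantee that one controller settles the whole class by $\tau$?

## 3. Main Results

Theorems 1 and 2 answer Problem 1, and Theorem 3 addresses Problem 2. The answer to Problem 1 is the condition

$$\alpha\ge\nu-1,\qquad\text{or}\qquad r=1\ \text{ and }\ \alpha>\nu-2.\tag{4}$$

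We begin with its necessity.

**Theorem 1.** *Let $(F_0,G_0)$ be controllable, let $\alpha\ge0$ violate (4), and put $\lambda_\delta=\delta^{-1/(\nu-1-\alpha)}$. There are $c,C>0$ and an initial state with the following property. For every $\delta\in(0,1]$ and every causal controller on $[0,T)$, some plant in $\mathcal N(\alpha,\delta)$ gives*

$$\|x(t)\|\ge c\,e^{-C\lambda_\delta t}\qquad\text{for all }t\in[0,T).\tag{5}$$

**Proof.** Put $d=\nu-1$. Since (4) fails, $\alpha<d$, and either $r\ge2$ or $\alpha\le d-1$. Select two longest chains in the first case and one in the second. Stack them as

$$\dot x_j=x_{j+1}\quad(j<\nu),\qquad \dot x_\nu=\bar u,$$

where each $x_j$ lies in $\mathbb R^2$ or $\mathbb R$, and $\bar u$ is a constant linear function of $(x,u)$. Replace the first equation by $\dot x_1=x_2+\Theta(t)\bar u$. This perturbs $(F_0,G_0)$ by at most $C\|\Theta\|_\alpha$. Take

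$$\Theta(t)=(-1)^{d+1}h^d\,\Psi(t/h),\qquad y=x_1+\sum_{j=0}^{d-1}(-1)^{j+1}\Theta^{(j)}x_{\nu-j},$$

with $h\le1$. On intervals where $\Psi$ is smooth, the derivative of $y$ telescopes:

$$\dot y=\big(I-\Psi^{(d)}(t/h)\big)x_2.\tag{6}$$

Start with $x_1\ne0$ and all other Brunovský coordinates zero, so that $y(0)=x_1(0)$.

We construct $\Psi$ successively on the intervals $[i,i+1]$, with two options at each step. The bounds on $\Psi$ will hold for all sequences of options, so every partial history extends to a plant in the class. By causality, $x(ih)$ is determined before the $i$th option is chosen.

*Case 1: $r\ge2$.* Fix three unit vectors in $\mathbb R^2$ at mutual angles of $120^\circ$. Any two of them, $q$ and $q'$, satisfy $(q^Ty)^2+(q'^Ty)^2\ge\|y\|^2/2$. We can therefore choose one of the three, $q_i\ne q_{i-1}$, with $|q_i^Ty(ih)|\ge\|y(ih)\|/2$. Here $q_{-1}$ is arbitrary.

Let $J_i=[\Psi(i),\dots,\Psi^{(d-1)}(i)]$, with $J_0=0$. Continue $\Psi$ from these values as follows.

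- The row $q_i^T\Psi$ solves $q_i^T\Psi^{(d)}=q_i^T$.
- The row $(q_i^\perp)^T\Psi$ is the polynomial of degree at most $2d-1$ whose derivatives of orders $0,\dots,d-1$ vanish at $i+1$.

Then $y$ is continuous, and by (6) the component $q_i^Ty$ is constant on $[ih,(i+1)h]$, whatever the input. Hence $\|y\|\ge2^{-i-1}\|y(0)\|$ on that interval.

With $P_i=q_iq_i^T$, we have $J_{i+1}=P_i(J_iU+J_*)$. Here $U$ is the unipotent matrix of Taylor translation by one unit, and $J_*$ is constant. Thus

$$J_{i+1}=\sum_{l=0}^iP_iP_{i-1}\cdots P_{i-l}\,J_*U^l.$$

The product of projections has norm $2^{-l}$, and $\|U^l\|$ grows polynomially. So $J_i$ is bounded, and $\|\Psi\|_d\le C$.

*Case 2: $\alpha\le d-1$.* Let $\Psi^{(d)}=1$ on each open interval $(i,i+1)$. Keep the derivatives of order at most $d-2$ continuous, and let $g_i=\Psi^{(d-1)}(i^+)$ be free.

If $d\ge2$, the vector $J_i=(\Psi(i),\dots,\Psi^{(d-2)}(i))$, with $J_0=0$, obeys the equation of a sampled integrator chain with input $g_i$ and a constant disturbance. This discrete-time system is controllable. Let $L$ be a stabilizing gain and use the options $g_i=LJ_i\pm1$. If $d=1$, use $g_i=\pm1$. In both cases $g_i$ is bounded and $\|\Psi\|_{d-1}\le C$.

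By (6), $y$ is constant between grid times. At $t=ih$, it is an affine function of the value assigned to $\Psi^{(d-1)}$, with coefficients determined by the past. For $i\ge1$, the value $y(ih^-)$ corresponds to the bounded argument $g_{i-1}+1$. The two options are bounded arguments at distance $2$ from each other. One of them therefore gives $|y(ih^+)|\ge c|y(ih^-)|$.

In both cases, $\|\Theta\|_\alpha\le Ch^{d-\alpha}$, $\|y\|\le C\|x\|$, and $\|y(t)\|\ge ce^{-Ct/h}$. Taking $h$ to be a small constant multiple of $1/\lambda_\delta$ puts the plants in $\mathcal N(\alpha,\delta)$ and proves (5). ∎

Three lemmas are needed for the positive results. Fix a smooth $\psi\ge0$ supported in $(0,1)$ with integral one, and put $\psi_h(s)=\psi(s/h)/h$. A *pulse* of order $l$, width $h\le1$ and weight $\mu=(\mu_0,\dots,\mu_l)\in\mathbb R^{m(l+1)}$ is the input

$$u(s)=\sum_{j=0}^l\mu_j\psi_h^{(j)}(s-t),\qquad s\in[t,t+h].$$

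**Lemma 1.** *Let $\|(F,G)\|_\alpha\le M$ and $R=\|x(t)\|+\|\mu\|$. During the pulse, $\|x\|+\|u\|\le Ch^{-l-1}R$. If $\alpha>0$ and $l=k$, then*

$$x(t+h)=x(t)+B(t)\mu+O(h^\beta)R.\tag{7}$$

*If the plant lies in $\mathcal N(\alpha,\delta)$, $\delta\le1$, and $l=\nu-1$, then*

$$x(t+h)=x(t)+\Gamma_\nu\mu+O(h+\delta+\delta h^{\alpha-\nu+1})R.\tag{8}$$

**Proof.** With $f(s)=\Phi(t+h,s)G(s)$, variation of constants gives the signal bound and

$$x(t+h)=\Phi(t+h,t)x(t)+\sum_j\int f(s)\psi_h^{(j)}(s-t)\,ds\ \mu_j.$$

For $j\le k$, we have $f^{(j)}=(-1)^j\Phi(t+h,\cdot)B_j$. Integration by parts turns the $j$th integral into $\int\Phi B_j\psi_h=B_j(t)+O(h^\beta)$. This proves (7).

For (8), let $f_0(s)=e^{F_0(t+h-s)}G_0$. Its $j$th integral is $F_0^jG_0+O(h)$. The matrix $\Delta(s)=\Phi(t+h,s)-e^{F_0(t+h-s)}$ satisfies

$$\dot\Delta=-\Delta F-e^{F_0(t+h-s)}(F-F_0),\qquad\Delta(t+h)=0.$$

Gronwall's inequality and differentiation of this equation give $\|f-f_0\|_\alpha\le C\delta$ on $[t,t+h]$.

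Suppose $\alpha>0$. For $j\le k$, integration by parts bounds the $j$th integral of $f-f_0$ by $C\delta$. For $j>k$, the function $\psi_h^{(j)}$ annihilates polynomials of degree $k$. Subtracting the Taylor polynomial of $f-f_0$ gives the bound $C\delta h^{\alpha-j}$. For $\alpha=0$, this last bound is immediate for every $j$. ∎

Pulses of order $k$ thus move the state almost instantly along the image of $B(t)$. The next two lemmas control one direction outside that image.

Let $n\ge2$, $\alpha>0$, $M\ge1$ and $\|(F,G)\|_\alpha\le M$. A *chart* on $[a,b]$, where $0<b-a\le1/(2M)$, consists of orthonormal coordinates $x=(w,z)\in\mathbb R\times\mathbb R^{n-1}$ and a constant matrix $S$ such that

$$\|S\|\le M,\qquad\left\|B(t)S-\begin{bmatrix}0\\ I\end{bmatrix}\right\|\le\frac14\quad\text{on }[a,b].\tag{9}$$

The controller knows the chart, but it does not know the functions defined next. Write

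$$B(t)S=\begin{bmatrix}\theta(t)^T\\ I\end{bmatrix}H(t).$$

Then $\|H-I\|\le1/4$ and $\|\theta\|\le1/3$. Put

$$p=\begin{bmatrix}1\\-\theta\end{bmatrix},\qquad E(t)=\exp\Big(-\int_a^tp^TFe_1\,ds\Big),\qquad\pi=Ep,\qquad y=\pi^Tx.$$

We have $1/2\le E\le2$, $\|\pi\|\le2.2$ and $\pi^TBS=0$. Define $Z(t)\in\mathbb R^{n-1}$ by

$$\begin{bmatrix}0\\ Z(t)\end{bmatrix}=\pi(t)-\pi(a)+\int_a^tF^T\pi\,ds.\tag{10}$$

The first component vanishes by the choice of $E$. Thus $Z$ measures the failure of $\pi$ to solve the adjoint equation. The functions $F,B,\theta,\pi,Z$ have uniformly bounded $\beta$-Hölder norms.

**Lemma 2.** *Given a chart, let $h$ be sufficiently small, $[t,t+h]\subset[a,b]$, and $\|x(t)\|\le1/h$. A sampled controller can execute on $[t,t+h]$ a round, consisting of a survey and a move, with the following properties.*

1. *The survey ends before $t+h/2$ and returns $\hat B=B(t)+O(h)$. If $|y(t)|\ge1/5$, it also returns $F(t)$ and $\theta(t)$ with errors $O(h)$.*
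2. *Let $v\in\mathbb R^{n-1}$ be chosen after the survey, and let $R=\|x(t)\|+\|v\|+1$. The move gives*
$$y(t+h)=y(t)+v^T\big(Z(t+h)-Z(t)\big)+O(h^{1+\beta})R,\qquad z(t+h)=O(h^2)R.\tag{11}$$
3. *Throughout the round, $\|x\|+\|u\|\le Ch^{-C}R$.*

**Proof.** Put $\rho=h^{2/\beta}$ and $\varepsilon=\rho^{2/\beta}$. All pulses have order $k$ and width $\varepsilon$.

*Placement.* To place $z$ at $v$, apply $\lfloor1/\rho\rfloor$ consecutive pulses, each with weight $S(v-z)$ computed from a new sample. This takes time at most $\rho$. By (7) and $\pi^TBS=0$, each pulse preserves $y$ and multiplies $z-v$ by $I-H$, up to errors $O(\rho^2)(\|x\|+\|v\|)$.

The quantity $|y|+\|z-v\|+\|v\|$ is comparable to $\|x\|+\|v\|$. It grows by a factor of at most $1+C\rho^2$ per pulse, so it stays $O(R)$. Since $\|I-H\|\le1/4$, the placement changes $y$ by $O(\rho)R$ and leaves $z=v+O(\rho)R$.

*Survey.* Put $R_0=\|x(t)\|+1\le2/h$. For each coordinate vector of $\mathbb R^{m(k+1)}$, apply a pulse with that weight and then one with the opposite weight. By (7), the first displacement gives a column of $B(t)$ with error $O(h^2)R_0=O(h)$. The pair changes the state by $O(h^2)R_0$.

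Next, place $z$ successively at $v^0=0$ and at the coordinate vectors $v^1,\dots,v^{n-1}$. After each placement, record the state $x^l$, apply $u=0$ for time $\rho$, and record the difference quotient $d^l$ of the state over that time. The whole survey lasts $O(\rho)$. Since $\rho^\beta=h^2$, it changes $y$ by $O(h^2)R_0$, and

$$x^l=\frac{y(t)}{E(t)}e_1+\begin{bmatrix}\theta(t)^T\\ I\end{bmatrix}v^l+O(h),\qquad d^l=F(t)x^l+O(h).$$

The first components of $x^l-x^0$ estimate $\theta(t)$. If $|y(t)|\ge1/5$, the matrix $X=[x^0,x^1-x^0,\dots,x^{n-1}-x^0]$ has a uniformly bounded inverse. Hence

$$[d^0,d^1-d^0,\dots,d^{n-1}-d^0]X^{-1}=F(t)+O(h).$$

*Move.* Place $z$ at $v$, apply $u=0$, and finally place $z$ at $0$ so as to finish at $t+h$. On the middle interval $[t',t'']$, (10) gives

$$\begin{aligned}y(t'')-y(t')&=\big(\pi(t'')-\pi(t')\big)^Tx(t')+\pi(t'')^T\int_{t'}^{t''}Fx\,ds\\&=\big(Z(t'')-Z(t')\big)^Tz(t')+O(h^{1+\beta})R.\end{aligned}$$

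Here $z(t')=v+O(\rho)R$. Replacing $t',t''$ by $t,t+h$ changes the increment of $Z$ by $O(h^2)$. This proves (11). Item 3 follows from Lemma 1, because $\varepsilon$ is a fixed power of $h$. ∎

**Lemma 3.** *Given a chart and $\eta\in(0,1]$, consider either of the following situations.*

- *(i) A unit vector $e_*$ is given. Call a plant active if $e_*^TZ(t)\ge\eta$ for some $t\in[a,b]$.*
- *(ii) $\beta>1/2$. Call a plant active if $\|Z(t)\|\ge\eta$ or $\sigma_n(B(t))\ge\eta$ for some $t\in[a,b]$.*

*In each situation, there is a sampled controller that keeps $\|x\|+\|u\|\le C\|x(a)\|$ on $[a,b]$ for every plant admitting the chart. For every active plant, it drives $x$ and $u$ to zero at some $t^*\le b$. The constant $C$ depends only on $n,m,\alpha,M,\eta$ and $b-a$.*

**Proof.** *The controller.* It works in stages $i=1,2,\dots$, and stops if a sample is zero. Suppose stage $i$ starts at time $s$. By scaling the measurements and inputs, normalize $\|x(s)\|=1$. Put

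$$\eta_i=\frac{\eta}{4i^2},\qquad\Lambda=\frac{48}{\eta_i^2},\qquad h=\Big(\frac{c_0}{\Lambda}\Big)^{1/\kappa}.$$

Here $\kappa=\beta$ in (i), $\kappa=2\beta-1$ in (ii), and $c_0$ is a small constant independent of $i$. We take $c_0$ small enough that $h\le b-a$ and that $h$ is admissible in Lemma 2. Note that

$$\Lambda h\le\Lambda h^\beta\le\Lambda h^\kappa=c_0.$$

Rounds start at $t_j=s+jh$. Write $D_j=Z(t_j)-Z(s)$. The first round uses $v_0=0$. The stage ends at the first $t_j$ with $\|x(t_j)\|\le1/2$. Until then, with $\chi=\operatorname{sign}w(t_1)$, use for $j\ge1$

$$v_j=-\chi\Lambda e_*\quad\text{in (i)},\qquad v_j=-\chi\Lambda\hat D_j\quad\text{in (ii)}.$$

The vector $\hat D_j$ is an estimate of $D_j/E(s)$. By (10), the latter depends only on $F$ and $\theta$ on $[s,t_j]$. The estimate is obtained by inserting the surveys at $t_1,\dots,t_j$ into Riemann sums, and using the survey at $t_1$ for $\theta(s)$. If these surveys have errors $O(h)$, Hölder continuity gives

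$$\hat D_j=D_j/E(s)+O(h^\beta).\tag{12}$$

If too little time remains for a round, apply $u=0$ until $b$, and count this interval as part of the current stage.

In (ii) there is one more rule. If a survey returns $\sigma_n(\hat B)\ge\eta/2$, abandon the stages. Apply instead pulses of order $k$, with weights $-\hat B^+x$ and widths $h/4,h/8,\dots$. By (7), each multiplies $\|x\|$ by at most $O(h^\beta/\eta)=O(c_0)\le2^{-k-2}$. By the signal bound in Lemma 1, $x$ and $u$ then tend to zero within the current round.

*One stage.* Suppose this last rule has not been invoked. We show by induction that $R_j=\|x(t_j)\|+\|v_j\|+1\le C_1\Lambda$, and that

$$\chi y(t_j)=\chi y(s)+O(c_0)-\begin{cases}\Lambda\,e_*^TD_j&\text{in (i)},\\[2pt] \Lambda\|D_j\|^2/(2E(s))&\text{in (ii)}.\end{cases}\tag{13}$$

Assume the bound on $R_l$ for $l<j$. Lemma 2 applies if $C_1c_0\le1$. By (11), both $z(t_l)$ and $y(t_l)-y(t_{l-1})$ are $O(c_0)$ for $1\le l\le j$. If the stage has not ended at $t_l$, then $\|x(t_l)\|>1/2$. For small $c_0$, it follows that $|y(t_l)|\ge1/5$ and that $y(t_l)$ has the sign of $w(t_l)$. The increments are too small to change this sign, so

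$$\chi y(t_l)\ge1/5.\tag{14}$$

In particular, the surveys are accurate and (12) holds.

Now sum (11). There are at most $1/h$ rounds, so the remainders total $O(\Lambda h^\beta)=O(c_0)$. This proves (13) in (i). In (ii), use

$$2\sum_{l<j}D_l^T(D_{l+1}-D_l)=\|D_j\|^2-\sum_{l<j}\|D_{l+1}-D_l\|^2.$$

The last sum is $O(h^{2\beta-1})$, and so is the total effect of the errors in (12). After multiplication by $\Lambda$, both are $O(c_0)$. This proves (13) in (ii).

Since $Z$ is bounded, (11)–(13) give $R_j\le C_2\Lambda+O(c_0)$, with $C_2$ independent of $C_1$. Choosing $C_1=C_2+1$ and then $c_0$ small closes the induction.

Let $\ell(D)=e_*^TD$ in (i) and $\ell(D)=\|D\|$ in (ii). Since $|y(s)|\le2.2$, (13) and (14) show that the subtracted term in (13) is at most $3$ as long as the stage has not ended. By the choice of $\Lambda$, this gives $\ell(D_j)\le\eta_i/2$. Over a time $h$, the function $Z$ changes by $O(h^\beta)\le\eta_i/2$. Therefore

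$$\ell\big(Z(t)-Z(s)\big)\le\eta_i\qquad\text{throughout stage }i.\tag{15}$$

*All stages.* Suppose the controller reaches $b$ after finitely many stages, without stopping and without invoking the last rule. Since $\ell$ is subadditive and $Z(a)=0$, (15) gives $\ell(Z)\le\sum_i\eta_i<\eta$ on $[a,b]$.

In (ii), every time is also within $2h_1$ of a survey, where $h_1$ is the step of the first stage. Hence $\sigma_n(B)\le\eta/2+O(h_1^\beta)<\eta$ on $[a,b]$. In either situation, the plant is not active.

Consequently, for an active plant, a sample is zero, or the last rule is invoked, or infinitely many stages are completed by time $b$. Stage $i$ starts from a state of norm at most $2^{1-i}\|x(a)\|$. Its signals exceed this norm by a factor of at most $C\Lambda h^{-C}\le Ci^C$. Since $i^C2^{-i}\to0$, both assertions follow. ∎

**Theorem 2.** *Let $(F_0,G_0)$ be controllable and $\alpha\ge0$.*

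1. *If (4) holds, then for every $\tau>0$ there are $\delta>0$ and a sampled controller that settles $\mathcal N(\alpha,\delta)$ by $\tau$. When $\alpha\ge\nu-1$, the controller is linear and $\delta$ is independent of $\tau$.*
2. *If (4) fails, then no causal controller makes $\mathcal N(\alpha,\delta)$ PTA, for any $\delta,\tau>0$. Moreover, for all small $\delta$,*
$$c\,\delta^{-1/(\nu-1-\alpha)}\le\lambda^*(\delta)\le C\,\delta^{-1/(\nu-1-\alpha)}.\tag{16}$$
*The lower bound is achieved by a periodic linear sampled controller.*

**Proof.** By (8), a pulse of order $\nu-1$ with weight $-\Gamma_\nu^+x(t)$ gives

$$\|x(t+h)\|\le C_*\big(h+\delta+\delta h^{\alpha-\nu+1}\big)\|x(t)\|.\tag{17}$$

Suppose $\alpha\ge\nu-1$. Choose $\delta$, and then $h_0\le\tau/2$, so that the factor in (17) is at most $2^{-\nu-1}$ for all $h\le h_0$. Apply consecutive pulses of widths $2^{-i}h_0$, $i\ge0$. They finish by $\tau$. By Lemma 1, the signals during pulse $i$ are at most $Ch_0^{-\nu}2^{-i}\|x(0)\|$.

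Suppose next that $r=1$ and $\nu-2<\alpha<\nu-1$. Then $\nu\ge2$ and $k=\nu-2$. Choose orthonormal coordinates in which $\operatorname{im}\Gamma_{\nu-1}=\{w=0\}$, and choose $S$ with $\Gamma_{\nu-1}S=[0,\ I]^T$. Since $B(t)=\Gamma_{\nu-1}+O(\delta)$, for small $\delta$ these form a chart on a fixed interval $[0,b]$ with $b\le\tau$. Also $\theta=O(\delta)$.

The vector $f=[0,\ I]F_0^Te_1$ is nonzero. Otherwise $\{w=0\}$ would be a proper $F_0$-invariant subspace containing $\operatorname{im}G_0$. With $e_*=f/\|f\|$, (10) gives

$$e_*^TZ(b)=\|f\|\int_0^bE\,ds+O(\delta)\ge b\|f\|/4$$

for small $\delta$. Thus every plant is active in Lemma 3(i), with $\eta=\min\{1,b\|f\|/4\}$. This proves item 1.

If (4) fails, Theorem 1 gives the impossibility statement and the upper bound in (16). Values $\delta>1$ are covered because the classes increase with $\delta$. For the lower bound, use the constant width $h=(4C_*\delta)^{1/(\nu-1-\alpha)}$. For small $\delta$, the factor in (17) is at most $1/2$, so the decay rate is at least $(\ln2)/h$. ∎

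Taking $\alpha=1$ gives the answer for the usual notion of slow variation.

**Corollary 1.** *A sufficiently small bound $\delta$ on the perturbation of a controllable pair and on its first derivative permits causal prescribed-time control if and only if $\nu\le2$. For $\nu\ge3$, the best exponential rate has order $\delta^{-1/(\nu-2)}$ as $\delta\to0$.*

The next corollary concerns two issues raised by Shakouri (2022): removing the singularity by freezing, and using a linear time-varying gain.

**Corollary 2.** *Let $(F_0,G_0)$ be controllable and $\tau>0$.*

1. *Let $\alpha\ge\nu-1$, let $\delta$ be as in Theorem 2, and let $\epsilon>0$. Freezing the pulse width at a sufficiently late pulse gives a controller with bounded gains. For every plant in $\mathcal N(\alpha,\delta)$, the state then decays exponentially and $\|x(t)\|\le\epsilon\|x(0)\|$ for all $t\ge\tau$.*
2. *Let $0\le\alpha<\nu-1$ and $\delta>0$. Some plant in $\mathcal N(\alpha,\delta)$ is not made PTA at $\tau$ by any feedback $u=K(t)x$ with $K$ locally integrable on $[0,\tau)$.*

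**Proof.** For item 1, freeze at pulse $i$. Every later pulse still contracts by $2^{-\nu-1}$, and all later signals are at most $Ch_0^{-\nu}2^{-i}\|x(0)\|$.

For item 2, use one longest chain in the proof of Theorem 1, with $\Theta(t)=(-1)^{d+1}h^d\Psi((t-\tau)/h)$. Let $\Psi$ be smooth, compactly supported, and equal to $s^d/d!$ on $[-1,0]$. For small $h$, the plant is in the class and $y$ is constant on $[\tau-h,\tau)$. The closed-loop transition matrix from $0$ to $\tau-h$ is invertible, so this constant is nonzero for some initial state. ∎

**Remark 1.** In the range $r=1$, $\nu-2<\alpha<\nu-1$, one sampled controller settles the entire class for small $\delta$. Yet for some member of the class, no memoryless linear gain succeeds, even if it is designed with complete knowledge of that plant.

We now remove the nominal pair and the smallness assumption.

**Theorem 3.** *Let $\tau>0$ and $\alpha=k+\beta>0$.*

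1. *If $\beta>1/2$, then for all $n\ge2$, $m\ge1$ and $M,\gamma>0$, one sampled controller settles $\mathcal K(\alpha,M,\gamma)$ by $\tau$. It depends only on $n,m,\alpha,M,\gamma$ and $\tau$.*
2. *If $\beta<1/2$, $n=2k+3$ and $m=2$, then there are $M,\gamma>0$ with the following property. No causal controller makes $\mathcal K(\alpha,M,\gamma)$ PTA at $\tau$ if, for each initial state, its inputs on $[0,\tau/2]$ are bounded uniformly over the class.*

**Proof.** *Item 1.* Put $M'=\max\{M,2/\gamma,1\}$. Divide $[0,\tau]$ into finitely many equal closed windows, of length at most $1/(2M')$, on each of which $B$ varies by at most $\gamma/32$.

Every plant in the class has a positive definite Gramian on some window. Otherwise, each window carries a nonzero solution $\varphi$ of $\dot\varphi=-F^T\varphi$ with $\varphi^TG=0$. Differentiation gives $\varphi^TB=0$. Since $\operatorname{rank}B\ge n-1$, the solutions on adjacent windows are proportional at their common endpoint. After rescaling they join into one solution on $[0,\tau]$, which contradicts $W(0,\tau)>0$.

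The class is compact in $C^k$ by the Arzelà–Ascoli theorem, and Gramians depend continuously on the plant and on the endpoints. Hence there are $\gamma',\omega>0$, with $\omega$ smaller than the window length, such that each plant has a window $[a_0,b]$ with

$$W(a_0+\omega,b)\ge\gamma'I.\tag{18}$$

The controller acts in the same way on every window $[a_0,b]$. During $[a_0,a_0+\omega]$, it applies pulses whose weights are the coordinate vectors multiplied by $\|x(a_0)\|$. By (7), a small fixed width yields an estimate $\hat B$ with $\|\hat B-B(t)\|\le\gamma/16$ throughout the window. The signals are $O(\|x(a_0)\|)$.

Since $\sigma_{n-1}(\hat B)\ge\gamma/2$, the singular value decomposition gives orthonormal coordinates and a matrix $S$ with $\hat BS=[0,\ I]^T$ and $\|S\|\le2/\gamma$. These form a chart with constant $M'$ on $[a,b]$, where $a=a_0+\omega$. On this interval the controller runs Lemma 3(ii), with the constant $\eta$ determined next.

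Let $\varphi$ solve the adjoint equation with $\varphi(a)=\pi(a)$, so that $\|\varphi(a)\|\ge1$. By (10) and Gronwall's inequality, $\|\varphi-\pi\|\le C\max\|Z\|$. On a window satisfying (18), it follows that

$$\gamma'\le\int_a^b\|G^T\varphi\|^2ds\le C\big(\max\|Z\|+\max\|B^Tp\|\big)^2.\tag{19}$$

Furthermore, $\|B^Tp\|\le C\sigma_n(B)$. To see this, take a unit vector $\zeta$ with $\|B^T\zeta\|=\sigma_n(B)$, and write $\zeta=\zeta_1p+(0,\zeta')$. Then $S^TB^T\zeta=H^T\zeta'$, so $\|\zeta'\|\le C\sigma_n(B)$. If $\sigma_n(B)$ is small, then $|\zeta_1|\ge1/2$ and the claim follows. Otherwise it follows from the boundedness of $B$ and $p$.

By (19), there is an $\eta\in(0,1]$, independent of the plant and the chart, for which the plant is active on every window satisfying (18). The state therefore reaches zero no later than the end of such a window. Each of the finitely many windows amplifies the signals by at most a constant factor. This proves item 1.

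*Item 2.* Consider the plants

$$\dot w=\vartheta(t)^Tu,\qquad\dot z_j=z_{j+1}\quad(1\le j\le k),\qquad\dot z_{k+1}=u,\tag{20}$$

where $w\in\mathbb R$ and $z_j,u,\vartheta\in\mathbb R^2$. Let $V=\vartheta^{(k)}$, and let all lower derivatives of $\vartheta$ vanish at $0$. The $z$-rows of $B$ form a permutation matrix, so $\sigma_{n-1}(B)\ge1$. Let $\mathcal V$ be the set of paths $V$ such that

$$V(0)=0,\qquad[V]_\beta\le M_0,\qquad\|V(\tau)\|\ge1/2,$$

with $M_0$ to be chosen below.

For an adjoint solution $\varphi$ of (20), $G^T\varphi$ is a constant multiple of $\vartheta$ plus a polynomial of degree at most $k$. The constant and the polynomial both vanish only if $\varphi=0$. Since $V\in\mathcal V$ is nonconstant, the Gramian is positive definite. By compactness of $\mathcal V$, all these plants lie in one class $\mathcal K(\alpha,M,\gamma)$, with $M$ and $\gamma$ depending only on $M_0,\alpha,\tau$.

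Fix a causal controller for this class, and start from $w=1$ and all $z_j=0$. Let $t_j=j\tau/(2N)$ for $0\le j\le N$. Construct a random path $V$ that starts at zero, is linear between the $t_j$, and is constant after $\tau/2$, by setting

$$V(t_{j+1})-V(t_j)=\epsilon_jN^{-1/2}q_j.$$

The $\epsilon_j$ are independent symmetric signs, and $q_j$ is a unit vector orthogonal to $z_1(t_j)$. By causality, $z_1(t_j)$ is determined by the earlier signs whenever the history extends to a plant in the class. For any other history, take $q_j=e_1$.

The sequence $V(t_j)$ is a martingale with increments of norm $N^{-1/2}$. Thus $\mathbb E\|V(\tau)\|^2=1$. The Azuma–Hoeffding inequality, applied to each coordinate, and linear interpolation give

$$\mathbb E\|V(t)-V(s)\|^l\le C_l|t-s|^{l/2}\qquad(l\ge2),$$

where $C_l$ is independent of $N$ and of the controller. By the Paley–Zygmund inequality, $\|V(\tau)\|\ge1/2$ with probability at least a fixed $c>0$.

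Kolmogorov's continuity criterion (Revuz and Yor, 1999, Chapter I, Theorem 2.1) states that, for $\beta<1/2-1/l$, this moment estimate bounds $\mathbb E[V]_\beta^l$ in terms of $C_l,l,\beta,\tau$ alone. Since $\beta<1/2$, we can choose $M_0$, independently of $N$ and of the controller, so that $[V]_\beta>M_0$ has probability less than $c$. For every $N$, some outcome therefore belongs to $\mathcal V$.

For such an outcome, put

$$y=w+\sum_{j=0}^k(-1)^{j+1}(\vartheta^{(j)})^Tz_{k+1-j}.$$

Then $y(0)=1$ and $\dot y=(-1)^{k+1}\dot V^Tz_1$. The uniform input bound makes $z_1$ Lipschitz on $[0,\tau/2]$, with a constant $L$ independent of $N$. Since $q_j^Tz_1(t_j)=0$, each step changes $y$ by at most $L\tau N^{-3/2}$. After $\tau/2$, it is constant. Hence

$$|y(t)-1|\le L\tau N^{-1/2}\qquad(0\le t<\tau).$$

For large $N$, $y$ stays above $1/2$, so $x(t)$ does not tend to zero. ∎

**Remark 2.** Theorem 3 does not decide the case $\beta=1/2$. Item 2 shows that the exponent cannot be lowered in general. It does not assert that the exponent is optimal for each pair $(n,m)$, and in particular it makes no such claim for a single input.

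**Remark 3.** In (3), $\sigma_{n-1}$ cannot be replaced by $\sigma_{n-2}$, however smooth the plants are. Take $n=3$, $F=0$ and

$$G_\pm(t)=\big[\psi_{\tau/2}(t)e_2+\psi_{\tau/2}(t-\tau/2)(e_1\pm e_2),\ \ e_3\big].$$

Both plants are smooth and controllable on $[0,\tau]$, and they agree until $\tau/2$. From $x(0)=e_1$, every input gives $x_1(\tau/2)=1$. Afterwards $x_1\mp x_2$ is constant, and this constant is nonzero for at least one sign.

## 4. Example

Take the plant of Shakouri (2022, Section 4) as the nominal pair:

$$F_0=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\10&20&30&40\end{bmatrix},\qquad G_0=\begin{bmatrix}0\\0\\0\\1\end{bmatrix}.$$

It has $\nu=4$ and $r=1$. Two copies with separate inputs have $\nu=4$ and $r=2$. Allow every entry to drift, including the entries that couple the copies. For small $\delta$, Theorem 2 gives the following best possible performance, with rates stated up to constant factors.

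| $\alpha$ | One copy | Two copies |
|---|---|---|
| $0$ | rate $\delta^{-1/3}$ | rate $\delta^{-1/3}$ |
| $1$ | rate $\delta^{-1/2}$ | rate $\delta^{-1/2}$ |
| $2$ | rate $\delta^{-1}$ | rate $\delta^{-1}$ |
| $5/2$ | prescribed time | rate $\delta^{-2}$ |
| $3$ | prescribed time | prescribed time |

The reason for the difference between the columns is already visible in the double integrator

$$\dot x_1=x_2+\vartheta(t)u,\qquad\dot x_2=u,$$

with $\vartheta$ small and Hölder continuous. Here $y=x_1-\vartheta x_2$ and $Z(t)=t-\vartheta(t)+\vartheta(0)$. Short pulses set $x_2$ to any value $v$ while nearly preserving $y$. When $u=0$, the increment of $y$ is $v$ times the increment of $Z$.

The function $Z$ may stall or decrease, but $Z(\tau)\ge\tau-2\delta$. By continuity, it must pass through every intermediate level. Lemma 3(i) halves the state at the cost of an arbitrarily small rise in $Z$, so infinitely many halvings fit before $\tau$. With two longest chains, $y$ lies in a plane, and the perturbation of Theorem 1 holds one substantial component of $y$ fixed at every moment.

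## 5. Conclusions

Near a controllable pair, the smoothness needed for causal prescribed-time control is determined by the controllability index and by whether the longest chain is unique. When that smoothness is lacking, the best exponential rate is finite, and its order in the perturbation size has been found. Knowing the present and past coefficients improves neither the threshold nor this order.

Without a nominal model, a Gramian bound suffices under the corank-one condition in (3) when the coefficients have more than $k+1/2$ derivatives. For controllers with uniformly bounded inputs, this exponent cannot be lowered in general.

The constructions assume exact state samples, and exact convergence uses arbitrarily fast sampling. The case $\beta=1/2$, output feedback and measurement noise are not treated here.
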